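# Uncensoring Multinomial Logit Demand from Sparse Sales Data: Two Thresholds for Balanced, Well-Connected Assortments

Claude

*Autonomous unpublished manuscript*

We study how many sales are needed to estimate total demand under the multinomial logit (MNL) model with period-specific Poisson arrival rates, unobserved no-purchases and a known market share. The numbers of products and periods are arbitrary. We assume that assortments are fixed in advance, that availability is balanced up to constant factors, and that the product-period network has a spectral gap. Let $N$ be the expected number of sales, $\alpha$ the average share of preference weight on offer, and $a=\alpha N$.

Uniformly consistent estimation is possible if and only if $a\ge N^{-o(1)}$. This range includes data so sparse that almost no sale can be compared with any other. If the network also has bounded mixing time, the minimax relative error is $\exp\{-\Theta(\log N/\log(e+a^{-1}\log N))\}$, up to constant factors.

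A second threshold lies at $a\asymp\log N$. When $a=o(\log N)$, no estimator has a polynomially small worst-case error. When $a/\log N\to\infty$, a ratio of permanents is asymptotically normal with the Cramér-Rao variance. Maximum likelihood can miss the root-$N$ rate throughout $\log N\ll a\ll\sqrt N$.

*Key words:* demand uncensoring; incidental parameters; minimax estimation; long tail; retail operations

## 1. Introduction

A retailer records what it sold, but needs to know what it would have sold with every product on the shelf. A standard way to close this gap combines MNL choice with a separate Poisson arrival rate for each period. Abdallah and Vulcano (2016) show that, given the market share, the likelihood of this model has a unique maximizer exactly when the *sales graph* is strongly connected. That graph has an arc $i\to j$ whenever $i$ was bought while $j$ was on offer. They also observe that the arrival rates are incidental parameters, and they argue that the weights of a fixed set of products are nevertheless estimated consistently.

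In a large catalog the weights are incidental parameters too. Most products sell rarely or never, and the sales graph may fall apart. Total demand is a nonlinear function of all the weights and all the arrival rates, so small biases in them accumulate. We ask when total demand can be estimated at all, and how accurately.

For balanced, well-connected assortments, the answer depends on the expected number of sales $N$ and on one further number $a$. Up to constants, $a$ is the expected number of recorded sales that involve the products of any one assortment. Table 1 summarizes the results.

**Table 1.** Minimax relative error for total demand under conditions (B) and (G) of Section 3.2.

| Regime | Best possible error |
|---|---|
| $a\le N^{-\delta}$, with $\delta>0$ fixed | bounded away from zero |
| $N^{-o(1)}\le a=o(\log N)$ | tends to zero, more slowly than every power of $N$ |
| $a/\log N\to\infty$ | order $N^{-1/2}$, with the Cramér-Rao variance attained |

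The middle row shows that strong connectivity of the sales graph is far from necessary. Demand can be recovered when $a\to0$, although almost every sale is then isolated. We show that total demand is determined by the behavior at zero of a spectral measure whose moments are expected numbers of small trees in the data. A vanishing fraction of the sales suffices to estimate those moments. Under bounded mixing time, the resulting error is optimal at every level of sparsity, up to constants in the exponent.

The last row shows that slightly more than logarithmically many comparisons per sale remove the incidental parameters problem. Maximum likelihood (ML) can require $\sqrt N$ of them.

## 2. Literature Review

Talluri and van Ryzin (2004) estimate MNL demand with unobserved no-purchases. The model studied here is that of Vulcano et al. (2012). The graph condition of Abdallah and Vulcano (2016) adapts the one for Bradley-Terry models (Hunter 2004). Wang et al. (2026) treat unobserved stockout times for a fixed catalog. Gao et al. (2023) develop inference for individual Bradley-Terry weights on sparse random graphs above the connectivity threshold.

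Statistically, the model is a Poisson table with two-way fixed effects and missing cells. Fernández-Val and Weidner (2016) correct the leading bias in dense panels, and Jochmans and Weidner (2019) relate precision in linear models to network connectivity. The closest general method is the higher-order orthogonalization of Bonhomme et al. (2026). At a fixed order it needs preliminary estimates of the effects that converge at a polynomial rate, which are unavailable when each effect has polylogarithmically many observations. The model is also one of independent truncation (Woodroofe 1985, Efron and Petrosian 1999). There the population is held fixed, so that $a$ is proportional to $N$.

Estimation from few samples by polynomial approximation, with lower bounds by moment matching, follows Valiant and Valiant (2011), Wu and Yang (2016), and especially Kong and Valiant (2018). We use the quadratic vector equation of random matrix theory, whose link to matrix scaling appears in Ajanki et al. (2019). Our continuation step is the interpolation method of Barvinok (2016).

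Ratios of partition functions are known to be the best unbiased estimators of *observed* cells in log-linear models (see Mano 2025). For the missing cell of a $2\times2$ table, such a ratio gives the estimator of Chapman (1951). Harchaoui et al. (2020) derive chaos expansions for related permutation averages under a fixed distribution. Our contribution to this line is a finite-sample expansion that covers missing cells and holds down to the logarithmic threshold. Its averaging over random paths is in the spirit of Benjamini et al. (1998).

## 3. Model description

### 3.1. Basics

There are $n$ products with weights $v_i>0$, and the no-purchase weight is one. In period $t=1,\dots,T$ the firm offers a known, nonrandom set $S_t$, and a Poisson number of customers with mean $\lambda_t>0$ arrive. Let $E=\{(i,t):i\in S_t\}$. Under MNL choice the sales $z_{it}$, $(i,t)\in E$, are independent Poisson variables with means
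$$\theta_{it}=v_i\mu_t,\qquad \mu_t=\frac{\lambda_t}{1+\sum_{j\in S_t}v_j}.$$
We define $\theta_{it}$ by the same formula outside $E$, and set
$$N=\sum_{(i,t)\in E}\theta_{it},\qquad D=\sum_{i,t}\theta_{it},\qquad \alpha=\frac ND,\qquad a=\alpha N.$$

A known market share $s$ fixes $\sum_i v_i=s/(1-s)$. Total primary demand, meaning expected sales under full availability, is then
$$s\sum_t\lambda_t=(1-s)D+sN,$$
and expected lost sales are $(1-s)(D-N)$. The observed number of sales estimates $N$ with relative error $N^{-1/2}$. The problem is therefore to estimate $D$.

### 3.2. Conditions on the assortments

Regard products and periods as the two sides of a bipartite network with edge set $E$ and no isolated nodes. Put $p_i=v_i/\sum_jv_j$ for products and $p_t=\mu_t/\sum_r\mu_r$ for periods. For an edge $e$ let $\pi_e=\theta_e/N$. For a node $x$ let $P_x=\sum_{e\ni x}\pi_e$ be its share of sales, and let
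$$u_x=\frac{p_x}{P_x}=\frac{\alpha}{\sum_{x'\sim x}p_{x'}}.$$
The random walk on the network has operator $(Qf)(x)=\sum_{x'\sim x}\pi_{xx'}f(x')/P_x$, which is self-adjoint in $L^2(P)$. Write $\langle f\rangle_1$ and $\langle f\rangle_2$ for the $P$-averages over products and over periods. Call $f$ *centered* if both vanish.

- **(B) Balance.** $1/H\le u_x\le H$ for every node $x$.
- **(G) Spectral gap.** $\|Qf\|_2\le(1-\gamma)\|f\|_2$ for every centered $f$.
- **(M) Bounded mixing time.** $\|Q^\tau f\|_\infty\le\frac12\|f\|_\infty$ for every centered $f$.

Condition (B) says that each assortment holds a share of order $\alpha$ of the preference weight, and that each product is offered for a share of order $\alpha$ of the exposure $\sum_t\mu_t$. It puts no lower bound on individual weights or arrival rates.

Condition (G) rules out nearly separate markets. It allows assortments of bounded size, as on an expander. Condition (M) implies (G) with $1-\gamma=2^{-1/\tau}$. We will use the following consequence of (G):
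$$\sum_{(i,t)\in E}\pi_{it}(f_i+f_t)^2\ \ge\ (\langle f\rangle_1+\langle f\rangle_2)^2+\gamma(\operatorname{Var}_1f+\operatorname{Var}_2f).\tag{1}$$

Under (B), every node satisfies
$$a/H^2\le N\sum_{x'\sim x}P_{x'}\le H^2a.\tag{2}$$
Thus a sale in period $t$ can be compared, on average, with about $a$ other sales of products in $S_t$. If $a\to0$ and $N\to\infty$, all but a vanishing fraction of sales have no such comparison. With probability tending to one, the sales graph is then not strongly connected, even after unsold products are deleted.

## 4. Statistical properties of the demand model

Throughout, $c$ and $C$ denote positive constants that depend only on $H$ and on $\gamma$ or $\tau$. They never depend on $n$ or $T$. Proofs are in the Appendix.

### 4.1. Consistency and the minimax rate

Fix $H\ge20$, $0<\gamma\le1/30$ and an integer $\tau\ge18$. Let $N_0\ge3$ and $1/N_0\le a_0\le N_0$. Define
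$$R_G=\inf_{\tilde D}\ \sup\ \mathbb E\min\{1,|\tilde D/D-1|\}.$$
The supremum is over all instances, of any size, that satisfy (B) and (G) and have $N/N_0$ and $a/a_0$ in $[1/H,H]$. The estimator may use the sales, the assortments and the constants defining this class. Define $R_M$ in the same way with (M) in place of (G). Finally, let
$$\Psi=\frac{\log N_0}{\log\left(e+a_0^{-1}\log N_0\right)}.$$

**Theorem 1.** *For all such $N_0$ and $a_0$,*
$$c\,e^{-C\Psi}\le R_M\le C\,e^{-c\Psi},\qquad c\,e^{-C\Psi}\le R_G\le C\,\Psi^{-1/3}.$$
*Both risks are also at least $cN_0^{-1/2}$.*

The upper bounds come from counting trees. A *plane tree* is a rooted tree in which the children of each vertex are ordered. A *placement* of it assigns distinct recorded sales to its vertices, subject to one constraint per tree edge: the product of the sale at the even-depth end must have been on offer in the period of the sale at the odd-depth end. Let $X_j$ be $a_0^{-j}$ times the total number of placements of plane trees with $j$ edges.

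**Lemma 1.** *Assume (B) and $a/a_0\in[1/H,H]$. There is a probability measure $\rho$ on $[0,4H^3]$ with $\mathbb EX_j=N\int y^j\rho(dy)$ for all $j\ge0$. For $\operatorname{Re}\varepsilon>0$ put*
$$F(\varepsilon)=N\int\frac{\varepsilon}{\varepsilon^2+y}\,\rho(dy).$$

*(i) Under (G), $|F(\varepsilon)-\sqrt{a_0D}|\le CN\varepsilon$ for all $\varepsilon>0$.*

*(ii) Under (M), $F$ continues analytically to a disc $|\varepsilon|<c$, on which $|F|\le CN$, and $F(0)=\sqrt{a_0D}$.*

**Lemma 2.** *Assume (B) and $a/a_0\in[1/H,H]$. Then $\operatorname{Var}X_j\le C^{j+1}N\left(1+(j+1)/a_0\right)^j$.*

By Lemma 2, a number of moments proportional to $\Psi$ can be estimated. By Lemma 1, a linear combination of them approximates $\sqrt{a_0D}$.

### 4.2. Efficiency

Let $W$ be the vector of total sales by product and by period. For a vector $w$ of such margins, let $Z(w)=\sum_z\prod_e1/z_e!$, where the sum is over nonnegative integer tables on $E$ with margins $w$. Write $[i,t]$ for the margins of a single sale of $i$ in period $t$. For every cell, offered or not, define
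$$\hat\theta_{it}=\frac{Z(W-[i,t])}{Z(W)}.\tag{3}$$
For an array $h$, put $\theta(h)=\sum_{i,t}h_{it}\theta_{it}$ and $\hat\theta(h)=\sum_{i,t}h_{it}\hat\theta_{it}$. The choice $h\equiv1$ gives $D$. Other choices give totals for groups of products or periods.

The Cramér-Rao variance for $\theta(h)$, with all weights and arrival rates unknown, is
$$\sigma_h^2=\sup_f\frac{\big(\sum_{i,t}h_{it}\theta_{it}(f_i+f_t)\big)^2}{\sum_{(i,t)\in E}\theta_{it}(f_i+f_t)^2}.$$
On a connected network it is the variance of
$$I_h=\sum_{(i,t)\in E}(f^*_i+f^*_t)(z_{it}-\theta_{it}).$$
Here $f^*$ solves the normal equations: the array $\theta_{it}(f^*_i+f^*_t)$ on $E$ has the same row and column sums as the full array $h_{it}\theta_{it}$.

**Theorem 2.** *Assume (G), $u_x\le H$ for all $x$, and $N\ge3$. Let*
$$\Delta=\frac{\log N}{a}+\frac{\log^4N}{N}.$$
*If $\Delta\le c$, then for every array with $|h_{it}|\le1$,*
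$$\mathbb E\,\big|\hat\theta(h)-\theta(h)-I_h\big|\le CD\sqrt{\Delta/N},\qquad \frac{|\theta(h)|}{\sqrt N}\le\sigma_h\le\frac{CD}{\sqrt N}.$$
*Consequently, along any sequence with $H$ and $\gamma$ fixed, $N\to\infty$, $a/\log N\to\infty$ and $|\theta(h)|/D$ bounded away from zero, $(\hat\theta(h)-\theta(h))/\sigma_h$ is asymptotically standard normal.*

The two theorems give the thresholds in Table 1.

**Corollary 1.** *Let $N_0\to\infty$, and let $R$ be either $R_G$ or $R_M$.*

*(i) $R\to0$ if and only if $a_0\ge N_0^{-o(1)}$.*

*(ii) If $a_0=o(\log N_0)$, then $R\ge N_0^{-o(1)}$.*

*(iii) If $a_0\ge C\log N_0$, then $R\asymp N_0^{-1/2}$.*

## 5. Computing the Estimates

The estimator behind Theorem 1 is
$$\tilde D=\frac1{a_0}\Big(\sum_{j=0}^kc_jX_j\Big)^2,\qquad k=\lfloor c\Psi\rfloor.\tag{4}$$
Under (G), $c_j$ is the coefficient of $y^j$ in
$$\varepsilon\sum_{l=0}^k\frac{(4H^3-y)^l}{(4H^3+\varepsilon^2)^{l+1}},\qquad\varepsilon=k^{-1/3}.\tag{5}$$
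Under (M), the coefficients come from a fixed conformal map described in the proof.

There are at most $4^j$ plane trees with $j$ edges, and their placements can be counted by color coding (Alon et al. 1995). One colors the sales at random with $j+1$ colors and counts the placements with distinct colors by dynamic programming. The rescaled count is unbiased and has relative variance at most $e^{j+1}$. Since $k=O(\log N_0)$, polynomially many repetitions make the simulation error negligible.

For (3), let $A_w$ be the square zero-one availability matrix in which each product and each period is repeated as often as $w$ prescribes. Counting the permutations that produce each table gives $Z(w)=\operatorname{per}(A_w)/\prod_xw_x!$. Permanents of nonnegative matrices have a fully polynomial randomized approximation scheme (Jerrum et al. 2004). Both estimators can thus be approximated in polynomial time, though we do not claim the speed of the MM algorithm of Abdallah and Vulcano.

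## 6. Examples

### 6.1. A hardest family

Take $T\ge2$, $b>0$ and numbers $Y_t\in[1,2]$, and let $\mu_t=bY_t$. Each period $t$ has a private product of weight $1/Y_t$. Each pair of periods has a shared product of weight $1/(T-1)$, offered in those two periods only. Multiplying $v$ and dividing $\mu$ by a common factor matches any market share without changing $\theta$. We have
$$N=b\sum_t(1+Y_t),\qquad D=b\Big(\sum_tY_t\Big)\Big(\frac T2+\sum_t\frac1{Y_t}\Big).\tag{6}$$
The data depend on $Y_t$ only through the total sales of shared products in period $t$, which are Poisson with mean $bY_t$. Estimating $D$ therefore requires estimating the average of $1/Y_t$ from one count per period. This family gives the lower bounds in Theorem 1.

### 6.2. A staple product

Now let there be $T+1$ products, and let period $t$ offer product $t$ together with a staple $\star$. Suppose $\theta_{it}=b$ in every cell. Then $N=2bT$, $a\sim4b$ and $u_x\le2$, and (G) holds with $1-\gamma=2^{-1/2}$.

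**Proposition 1.** *In this example, let $T\to\infty$ with $b/\log T\to\infty$ and $b=o(T)$, so that $\log N\ll a\ll\sqrt N$. The sales graph is strongly connected with probability tending to one. The ML estimate satisfies $D^{ML}/D-1\ge(1-o_P(1))/b$, and hence $\sqrt N(D^{ML}/D-1)\to\infty$ in probability.*

At $b=\log^2T$, the ML error is at least of order $1/\log^2N$. By Theorem 2, the error of (3) is of order $N^{-1/2}$.

## 7. Conclusions

For balanced assortments with a spectral gap, total demand becomes estimable at $a=N^{-o(1)}$ and efficiently estimable beyond $a\asymp\log N$. Maximum likelihood reaches neither threshold.

Three questions remain open. We have not determined the constant in the exponent of Theorem 1, nor the exact rate between the thresholds under (G) alone. Our results also do not cover assortments that react to realized sales.

## References

T. Abdallah and G. Vulcano. Demand estimation under the multinomial logit model from sales transaction data. Working paper, 2016. Published in *Manufacturing & Service Operations Management*, 23, 2021.

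O. Ajanki, L. Erdős, and T. Krüger. Quadratic vector equations on complex upper half-plane. *Memoirs of the AMS*, 261, 2019.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26, 1998.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, version of 2026.

D. Chapman. Some properties of the hypergeometric distribution with applications to zoological sample censuses. *University of California Publications in Statistics*, 1, 1951.

B. Efron and V. Petrosian. Nonparametric methods for doubly truncated data. *Journal of the American Statistical Association*, 94, 1999.

I. Fernández-Val and M. Weidner. Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics*, 192, 2016.

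C. Gao, Y. Shen, and A. Zhang. Uncertainty quantification in the Bradley-Terry-Luce model. *Information and Inference*, 12, 2023.

Z. Harchaoui, L. Liu, and S. Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963, 2020.

D. Hunter. MM algorithms for generalized Bradley-Terry models. *Annals of Statistics*, 32, 2004.

M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 2004.

K. Jochmans and M. Weidner. Fixed-effect regressions on network data. *Econometrica*, 87, 2019.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

S. Mano. Direct sampling from conditional distributions by sequential maximum likelihood estimations. arXiv:2502.00812, 2025.

K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50, 2004.

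G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

G. Vulcano, G. van Ryzin, and R. Ratliff. Estimating primary demand for substitutable products from sales transaction data. *Operations Research*, 60, 2012.

C. Wang, H. Jiang, and N. Chen. Demand estimation with unobserved stockout substitution: Exact likelihood maximization. arXiv:2610.34547, 2026.

M. Woodroofe. Estimating a distribution function with truncated data. *Annals of Statistics*, 13, 1985.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

# Appendix

## A1. Proofs of Technical Results

### Proof of Lemma 1

We use Theorem 2.1 of Ajanki et al. (2019), evaluated at $z=\mathrm i\varepsilon$ and with the spectral variable squared. It states the following. Let $\mathcal A$ be a nonnegative matrix, self-adjoint with respect to a positive weight vector, with row sums at most $K$. For $\operatorname{Re}\varepsilon>0$, the componentwise equation
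$$g\,(\varepsilon+\mathcal Ag)=1\tag{A1}$$
has a unique solution with $\operatorname{Re}g>0$. Moreover, $g_x=\int\varepsilon(\varepsilon^2+y)^{-1}\rho_x(dy)$ for probability measures $\rho_x$ on $[0,4K]$.

Take $(\mathcal Af)(x)=a_0^{-1}\sum_{x'\sim x}NP_{x'}f(x')$. By (2), we may take $K=H^3$. Let $\rho=\sum_iP_i\rho_i$, summed over products, so that $F=N\langle g\rangle_1$.

Expanding (A1) in powers of $1/\varepsilon$ shows that the moments $m_j(x)=\int y^j\rho_x(dy)$ satisfy
$$m_0=1,\qquad m_j=\sum_{l+l'=j-1}m_l\,\mathcal Am_{l'}.$$
This is the recursion that splits a plane tree at the first child of its root. Hence $a_0^jN\langle m_j\rangle_1$ is a sum over plane trees with $j$ edges and over their homomorphisms into the network that send the root to a product. Each term is the product of $NP_x$ over the images of the vertices. By the factorial moment formula for Poisson processes, this sum is $a_0^j\,\mathbb EX_j$.

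Put $g^\circ=\sqrt{a_0/a}\;u$. Since $\pi_{xx'}=p_xp_{x'}/\alpha$, we have
$$g^\circ\mathcal A(g^\circ f)=Qf,\qquad N\langle g^\circ\rangle_1=N\langle g^\circ\rangle_2=\sqrt{a_0D},\qquad 0<g^\circ\le C.$$

*(i)* For $\varepsilon>0$ write $g=g^\circ e^f$. Then (A1) becomes
$$\varepsilon g^\circ e^f+e^fQe^f=1.\tag{A2}$$
The term $e^fQe^f$ has the same average on both sides of the network, so $g$ does too. Therefore
$$\delta:=\frac{\sqrt{a_0D}-F(\varepsilon)}N=\langle g^\circ(1-e^f)\rangle_1=\langle g^\circ(1-e^f)\rangle_2.$$
Multiply (A2) by $P_xf_x$ and sum over all nodes. With $q_{it}=f_i+f_t$, the inequality $fe^f\ge e^f-1$ gives
$$\sum_E\pi_{it}\,q_{it}(e^{q_{it}}-1)\le2\varepsilon\delta.$$
In particular $\delta\ge0$.

Let $\bar f$ be $f$ truncated to $[-1,1]$. Then
$$(\bar f_i+\bar f_t)^2\le\min(q_{it}^2,4)\le3q_{it}(e^{q_{it}}-1).$$
By (1), on the side where $\bar f$ has the larger mean, that mean is at least $-C\sqrt{\varepsilon\delta}$ and the variance is at most $C\varepsilon\delta$. The negative part $\bar f^-$ thus has average at most $C\sqrt{\varepsilon\delta}$ on that side. Since $1-e^f\le\bar f^-$, we get $\delta\le C\sqrt{\varepsilon\delta}$, and so $\delta\le C\varepsilon$.

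*(ii)* Write instead $g=g^\circ(1+f)$. Then (A1) becomes
$$(I+Q)f=-\big[\varepsilon g^\circ(1+f)+f\,Qf\big].\tag{A3}$$
Let $\mathcal Y=\{f:\langle g^\circ f\rangle_1=\langle g^\circ f\rangle_2\}$ and $\mathcal Z=\{f:\langle f\rangle_1=\langle f\rangle_2\}$. For $f\in\mathcal Y$, the bracket in (A3) lies in $\mathcal Z$.

Each element of $\mathcal Z$ is a constant $\beta$ plus a centered function $f_0$. Define
$$\Gamma(\beta+f_0)=\frac\beta2+\sum_{j\ge0}(-Q)^jf_0+\beta'\chi.$$
Here $\chi$ is $1$ on products and $-1$ on periods, and $\beta'$ is the constant that puts the result in $\mathcal Y$. As $g^\circ>0$, the modulus of $\beta'$ is at most the supremum norm of the sum of the first two terms. Since $(I+Q)\chi=0$, the map $\Gamma:\mathcal Z\to\mathcal Y$ is a right inverse of $I+Q$. By (M), its norm on $\ell^\infty$ is at most $C$.

For complex $|\varepsilon|<c$, the map $f\mapsto-\Gamma[\varepsilon g^\circ(1+f)+fQf]$ is therefore a contraction of a fixed ball in $\mathcal Y$ of radius less than one. Its fixed point solves (A3), is analytic in $\varepsilon$, and vanishes at $\varepsilon=0$. The corresponding $g$ is bounded and has positive real part. By uniqueness it agrees with the solution of (A1) when $\operatorname{Re}\varepsilon>0$. □

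### Proof of Lemma 2

Fix a tree with $j$ edges and put $d=H^3a_0$. Given the sale at one vertex, the expected number of sales admissible at an adjacent vertex is at most $d$, by (2).

Classify pairs of placements by the partial bijection that records which vertices carry the same sale. The empty bijection contributes the squared mean. Consider a bijection of size $r\ge1$. In the factorial moment formula, the first copy of the tree contributes at most $Nd^j$. The $j+1-r$ free vertices of the second copy can be ordered so that each is adjacent to a shared or earlier vertex. Together they contribute at most $d^{j+1-r}$.

There are $\binom{j+1}r^2r!\le4^{j+1}(j+1)^{r-1}$ bijections of size $r$. The variance of the count is thus at most
$$4^{j+1}Nd^{2j}\sum_{r=1}^{j+1}\Big(\frac{j+1}d\Big)^{r-1}\le4^{j+1}Nd^{2j}\Big(1+\frac{j+1}{a_0}\Big)^j.$$
Add the standard deviations of at most $4^j$ trees and divide by $a_0^j$. □

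### Proof of Theorem 1

**Upper bounds.** The loss is at most one, so we may assume that $\Psi$ exceeds a large constant. We first find coefficients with $|c_j|\le C^k$, the same for every instance, such that
$$\Big|\sum_{j\le k}c_j\mathbb EX_j-\sqrt{a_0D}\Big|\le\begin{cases}CNk^{-1/3}&\text{under (G)},\\ CNe^{-ck}&\text{under (M)}.\end{cases}\tag{A4}$$

Under (G), the polynomial (5) is a truncated geometric series. On $[0,4H^3]$ it differs from $\varepsilon/(\varepsilon^2+y)$ by at most $\varepsilon^{-1}(1+\varepsilon^2/(4H^3))^{-k}\le Ck^{-1/3}$. Its coefficients are at most $2^{k+1}$ in modulus. Lemma 1(i) gives (A4).

Under (M), consider
$$G(w)=F\Big(\frac{1-w}w\Big)=N\int\frac{w(1-w)}{(1-w)^2+yw^2}\,\rho(dy),\qquad0<w<1.$$
Lemma 1(ii) continues $G$ to a fixed disc around $w=1$. Near the rest of $[0,1]$, the denominator in the integral is bounded away from zero. So $G$ is analytic, with $|G|\le CN$, on a fixed convex neighborhood $\Omega$ of $[0,1]$.

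Let $\phi$ map the unit disc conformally onto $\Omega$ with $\phi(0)=0$, and put $\zeta_0=\phi^{-1}(1)$. By Cauchy's estimates, the Taylor polynomial of degree $k$ of $G\circ\phi$, evaluated at $\zeta_0$, is within $CN|\zeta_0|^k$ of $G(1)=\sqrt{a_0D}$. Near zero,
$$G\circ\phi=\sum_{j\ge0}(-1)^j\,\mathbb EX_j\Big(\frac{\phi}{1-\phi}\Big)^{2j+1}.$$
The function $\phi/(1-\phi)$ vanishes at zero and has modulus at most one on a fixed disc. The Taylor polynomial is therefore a linear combination of $\mathbb EX_0,\dots,\mathbb EX_k$ with coefficients of modulus at most $C^k$. Taking real parts gives (A4).

Now take $k=\lfloor c\Psi\rfloor$ with $c$ small, so that $k+1\le\log N_0$. By Lemma 2 and the definition of $\Psi$, the standard deviation of $\sum_jc_jX_j$ is at most
$$C^k\sqrt N\,\big(e+a_0^{-1}\log N_0\big)^{k/2}\le CN\,N_0^{-1/4}.$$
Also $\sqrt{a_0D}\ge N/\sqrt H$, and $\min\{1,|x^2-1|\}\le3|x-1|$ for real $x$. Since $\Psi\le\log N_0$, both upper bounds follow for the estimator (4).

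**Lower bounds.** Use the family of Section 6.1 with $b=a_0$ and $T=\lceil N_0/a_0\rceil+1$.

We first check that it lies in both classes. Each assortment has $p$-weight in $[1/T,2/T]$, so $\alpha$ lies in the same interval. The periods offering a given product have $p$-weight in $[1/(2T),4/T]$. Hence $u_x\in[1/4,4]$, $N/N_0\in[2,9]$ and $a/a_0\in[2,6]$.

In two steps, the walk moves from any period to any period with probability at least $1/(6T)$. So $Q^2$ contracts oscillations on the period side by the factor $5/6$. For centered $f$ this gives $\|Q^{18}f\|_\infty\le2(5/6)^8\|f\|_\infty\le\frac12\|f\|_\infty$. Thus (M) holds, and so does (G).

Multiplying $b$ by $1+N^{-1/2}$ stays within both classes and multiplies $D$ by the same factor. The $\chi^2$ divergence between the two laws is $e-1$. Le Cam's two-point bound shows that both risks are at least $cN_0^{-1/2}$. If $a_0\ge\log N_0$, this is at least $ce^{-\Psi}$ and we are done.

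Suppose then that $x:=a_0^{-1}\log N_0>1$. Let $k=\lceil C_0\Psi\rceil+1$, where $C_0$ is a large absolute constant. Define two laws for $Y$. Each puts mass $2^{1-k}\binom kj$ at $1+j/k$, the first over even $j\in\{0,\dots,k\}$ and the second over odd $j$. Since $k\ge2$, they have the same mean. Their means of $1/Y$ differ by
$$2^{1-k}\,\frac{k!}{k^k\prod_{j=0}^k(1+j/k)}\ \ge\ 11^{-k}.$$
The two corresponding mixtures of $\mathrm{Poi}(bY)$ differ by the signed measure
$$2^{1-k}\,\mathrm{Poi}(b)*\big(\delta_0-\mathrm{Poi}(b/k)\big)^{*k}.$$
Their total variation distance is therefore at most $(b/k)^k$.

Draw $Y_1,\dots,Y_T$ independently from one law or from the other. For large $C_0$ we have $k/b\ge C_0x/\log(e+x)\ge\sqrt{e+x}$. The two distributions of the data are then within total variation distance
$$T(b/k)^k\le3N_0^{\,2-C_0/2}\le1/4.$$

By (6) and Chebyshev's inequality, under each prior $D/(bT^2)$ lies within $CT^{-1/2}$ of a constant in $[1,3]$ with probability at least $0.9$. The two constants differ by at least $11^{-k}$. Let $C_1$ be large. If $11^{-k}\ge C_1T^{-1/2}$, an estimator with relative error below $c\,11^{-k}$ would distinguish the priors, so the risk is at least $c\,11^{-k}$. Otherwise $T\ge\sqrt{N_0}$ gives $11^{-2k}\le C_1^2N_0^{-1/2}$, and the two-point bound applies. In both cases the risk is at least $c\,11^{-2k}\ge ce^{-C\Psi}$. □

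### Proof of Theorem 2

Put $\nu_{it}=\theta_{it}/D=p_ip_t$, so that $\nu_{it}\le H^2P_iP_t$. A constant $f$ gives the lower bound on $\sigma_h$. The Cauchy-Schwarz inequality and (1) give $\sigma_h\le HD/\sqrt{\gamma N}$.

The idea of the expansion is that the margins of one extra sale in cell $(i,t)$ can be reproduced by adding and removing sales alternately along a path from $i$ to $t$.

**Step 1: reduction to polynomials.** We have $\mathbb P(W=w)=e^{-N}Z(w)\prod_iv_i^{w_i}\prod_t\mu_t^{w_t}$. Hence, for every bounded $\Phi$ that vanishes where $Z=0$,
$$\mathbb E\big[\hat\theta_{it}\Phi(W)\big]=\theta_{it}\,\mathbb E\,\Phi(W+[i,t]).\tag{A5}$$
The error $\hat\theta(h)-\theta(h)-I_h$ is a function of $W$. Let $\Phi$ be its sign, extended by zero.

Introduce a variable $\xi_x$ for each node, and define a linear functional on polynomials by $\Lambda(\xi^w)=\mathbb E\Phi(W+w)$. Introduce also edge variables $\zeta_e=1+\epsilon_e$. To apply $\Lambda$ to them, substitute $\zeta_{it}=\xi_i\xi_t$.

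For a polynomial $f$ in the edge variables, let $\tilde f$ be the random variable obtained by replacing each power $\zeta_e^m$ with $z_e(z_e-1)\cdots(z_e-m+1)/\theta_e^m$. The Poisson shift identity gives $\Lambda(\xi^wf)=\mathbb E[\tilde f\,\Phi(W+w)]$. Therefore
$$|\Lambda(\xi^wf)|\le\|f\|:=(\mathbb E\tilde f^2)^{1/2}.\tag{A6}$$

Under this replacement, $e^{y\epsilon_e}$ becomes $e^{-y}(1+y/\theta_e)^{z_e}$. The expected product of two such variables is $e^{yy'/\theta_e}$. So the monomials $\prod_e\epsilon_e^{m_e}$ are orthogonal, with squared norms $\prod_em_e!/\theta_e^{m_e}$. For a function $\varphi$ on $E^r$, define
$$\mathcal J(\varphi)=\sum_{e_1,\dots,e_r}\varphi(e_1,\dots,e_r)\prod_{l=1}^r\pi_{e_l}\epsilon_{e_l}.$$
Then $\mathcal J(\varphi)\mathcal J(\varphi')=\mathcal J(\varphi\otimes\varphi')$, and orthogonality gives
$$\|\mathcal J(\varphi)\|\le\sqrt{r!}\,N^{-r/2}\,\|\varphi\|_2,\tag{A7}$$
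where the last norm is that of $L^2(\pi^{\otimes r})$. We will use repeatedly that a probability density satisfies $\|\varphi\|_2^2\le\max\varphi$.

With $\varphi^*_{it}=\alpha(f_i^*+f_t^*)$ on $E$, identity (A5) yields
$$\frac1D\,\mathbb E\big|\hat\theta(h)-\theta(h)-I_h\big|=\Lambda\Big(\sum_{i,t}h_{it}\nu_{it}(\xi_i\xi_t-1)-\mathcal J(\varphi^*)\Big).\tag{A8}$$

**Step 2: random paths.** Let $K_g(x,x')=Q^g(x,x')/P_{x'}$, for $x'$ on the side reached from $x$ in $g$ steps. This kernel is symmetric, and $K_1\le B:=H^2N/a$. Put $\kappa=\max(1-\gamma,1/2)$ and $\beta=4B$.

By (G), $\|K_g(x,\cdot)-1\|_2\le\sqrt B\kappa^{g-1}$. For $g\ge2$, $K_g(x,x')-1$ is the inner product of $K_{g-1}(x,\cdot)-1$ and $K_1(x',\cdot)-1$. It follows that, for all $g\ge1$,
$$\|K_g(x,\cdot)-1\|_2\le\sqrt\beta\,\kappa^g,\qquad|K_g-1|\le\beta\kappa^g.\tag{A9}$$

Let $L$ be the least integer with $\kappa^L\le N^{-3}$, and let $\ell=2L+1$. Since $\Delta\le c$, the number $N$ is large and $\beta\le N$. Thus $|K_g-1|\le N^{-2}$ for $g\ge L$.

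For each pair $(i,t)$, let $e_1,\dots,e_\ell$ be the edges of the walk started at $i$ and conditioned to be at $t$ after $\ell$ steps. Averaging over this path, define
$$U=\mathbb E\prod_{j\text{ odd}}\zeta_{e_j},\qquad V=\mathbb E\prod_{j\text{ even}}\zeta_{e_j}.$$
Each interior position of the path meets one odd and one even edge. Hence $\xi_i\xi_tV=U$ after substitution.

Write $U_r$ and $V_r$ for the parts of degree $r$ in $\epsilon$, and note that $U_0=V_0=1$. Let $V^*$ be the Taylor polynomial of degree $L$ of $1/V$ in $\epsilon$. Then
$$\xi_i\xi_t=UV^*+\xi_i\xi_t(1-VV^*).$$
Let $f_r$ be the part of degree $r$ of $\sum_{i,t}h_{it}\nu_{it}UV^*$. By (A6), the right side of (A8) is at most
$$\max_{i,t}\|1-VV^*\|+\|f_1-\mathcal J(\varphi^*)\|+\sum_{r=2}^{\ell}\|f_r\|.\tag{A10}$$

**Step 3: density bounds.** Let $J=\{j_1<\dots<j_r\}$ be a set of positions of the same parity. Its gaps are $g_0=j_1-1$, $g_l=j_{l+1}-j_l-1$ for $0<l<r$, and $g_r=\ell-j_r$. Write $e^-$ and $e^+$ for the endpoints at which the path enters and leaves an edge. The edges at positions $J$ have density
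$$d_J=\frac{K_{g_0}(i,e_{j_1}^-)\,K_{g_1}(e_{j_1}^+,e_{j_2}^-)\cdots K_{g_r}(e_{j_r}^+,t)}{K_\ell(i,t)}$$
with respect to $\pi^{\otimes r}$. The polynomials $U_r$ and $V_r$ are the sums of $\mathcal J(d_J)$ over odd and over even sets of size $r$, respectively.

Put $\omega(g)=\max(1,\beta\kappa^{g/2})$ and $b=\sum_{g=1}^\ell\omega(g)^{1/2}\le C(L+\sqrt B)$. We claim that, summing over sets of size $r\ge1$,
$$\sum_{J\text{ even}}(\max d_J)^{1/2}\le(6b)^r,\qquad\sum_{J}\Big(\max\sum_{i,t}\nu_{it}d_J\Big)^{1/2}\le CL(6b)^{r-1}.\tag{A11}$$
The first maximum also ranges over $(i,t)$. The second sum allows either parity.

For even $J$, all gaps are at least one and their sum exceeds $L$. By (A9), $K_g\le2\max(1,\beta\kappa^g)$. Let $g_{l^*}$ be a largest gap. Then
$$d_J\le2^{r+2}\prod_{l\ne l^*}\omega(g_l).$$
This is immediate if $\beta\kappa^{g_{l^*}}\le1$. Otherwise every maximum equals $\beta\kappa^{g_l}$, and the bound follows from $\beta\kappa^{L/2}\le1$. The index $l^*$ and the other $r$ gaps determine $J$. So the first sum in (A11) is at most $(r+1)2^{(r+2)/2}b^r\le(6b)^r$.

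For the second sum, use $\nu_{it}/K_\ell(i,t)\le2H^2P_iP_t$. The two end kernels then average to one, which gives
$$\sum_{i,t}\nu_{it}d_J\le2^rH^2\prod_{0<l<r}\omega(g_l).\tag{A12}$$
The first position and the interior gaps determine $J$. This proves (A11).

**Step 4: the remainder and degrees above two.** We have $\ell b^2/N\le C\Delta$, so we may assume $12b\sqrt{\ell/N}\le1/4$.

The polynomial $1-VV^*$ has terms only in degrees $L<r\le2L$. Its part of degree $r$ is a signed sum of at most $2^r$ products $V_{r_0}V_{r_1}\cdots V_{r_m}$. Here $r_0\ge0$, the other indices are positive, and the indices sum to $r$. By (A7) and (A11),
$$\|1-VV^*\|\le\sum_{r=L+1}^{2L}\sqrt{r!}\,\Big(\frac{12b}{\sqrt N}\Big)^r\le4^{-L}\le N^{-3}.$$

The polynomial $f_r$ has the same form, with $U_{r_0}$ in place of $V_{r_0}$ and with an average against $h\nu$. Each kernel that appears is dominated by the probability density obtained with $h\equiv1$. Apply the second bound in (A11) to the first nonconstant factor, and the first bound to the others. This gives
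$$\sum_{r=3}^\ell\|f_r\|\le CL\sum_{r=3}^\ell\sqrt{r!}\,\frac{(12b)^{r-1}}{N^{r/2}}\le\frac{CLb^2}{N^{3/2}}\le\frac{C\Delta}{\sqrt N}.$$

**Step 5: degree one.** We have $f_1=\mathcal J(\varphi)$, where
$$\varphi=\sum_{j=1}^\ell(-1)^{j+1}\sum_{i,t}h_{it}\nu_{it}\,d_{\{j\}}.$$
The alternating sum of the edges of a path from $i$ to $t$ has margins $[i,t]$. So $\pi\varphi$ has the same margins as $h\nu$, and hence the same margins as $\pi\varphi^*$. It follows that $\varphi^*$ is the orthogonal projection of $\varphi$, in $L^2(\pi)$, onto the sums of a function of the product and a function of the period.

For each $j$, one of the two gaps is at least $L$. The corresponding kernel, divided by $K_\ell$, is $1+O(N^{-2})$. The $j$th term of $\varphi$ is thus uniformly within $CN^{-2}$ of a function of one endpoint. Therefore
$$\|\varphi-\varphi^*\|_2\le CLN^{-2},\qquad\|f_1-\mathcal J(\varphi^*)\|\le CLN^{-5/2}.\tag{A13}$$

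**Step 6: degree two.** The bound of Step 4 would lose a logarithm here, so we use a cancellation. We have
$$f_2=\sum_{i,t}h_{it}\nu_{it}\big[V_1(V_1-U_1)+(U_2-V_2)\big].$$
We show that each of the two pieces equals $\mathcal J$ of a kernel with norm at most $C(L^2+\sqrt B)$.

The first piece is a signed sum over pairs $(j,j')$, with $j$ even, of the kernels $\sum h\nu\,d_{\{j\}}\otimes d_{\{j'\}}$. Let $m\ge1$ be the larger of $\min(j-1,\ell-j)$ and $\min(j'-1,\ell-j')$. The factor that attains $m$ is at most $4\omega(m)$. By (A12), the other has $\nu$-average at most $2H^2$. So the kernel has norm at most $C\omega(m)^{1/2}$. At most $8(m+1)$ pairs share a value of $m$, and summing over $m\le L$ gives the claim.

For the second piece, put $\psi(i,t)=h_{it}\nu_{it}/(P_iP_tK_\ell(i,t))$, so that $|\psi|\le2H^2$. Decompose it orthogonally under $P\otimes P$ as
$$\psi=\psi_0+\psi_1(i)+\psi_2(t)+\psi_{12}(i,t),$$
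where $\psi_0$ is constant and each other term is centered in each of its arguments. For a pair $J$ with gaps $(g_0,g_1,g_2)$ and edges $(e,e')$,
$$\sum_{i,t}h_{it}\nu_{it}d_J=K_{g_1}(e^+,e'^-)\,S(e^-,e'^+),\qquad S=(Q^{g_0}\otimes Q^{g_2})\psi.$$
Correspondingly $S=\psi_0+S_1+S_2+S_{12}$. The last three terms have norms at most $C\kappa^{g_0}$, $C\kappa^{g_2}$ and $C\kappa^{g_0+g_2}$. With $k=K_{g_1}-1$, the kernel equals
$$S+kS_1+kS_2+kS_{12}+\psi_0k.$$
By (A9), the first four terms have norms at most
$$C,\qquad C\sqrt B\,\kappa^{g_0+g_1},\qquad C\sqrt B\,\kappa^{g_1+g_2},\qquad C\beta\kappa^{\ell-2}\le C.$$
Their sum over all pairs $J$ is at most $C(L^2+\sqrt B)$.

The polynomial $\mathcal J(\psi_0k)$ depends only on $g_1$. Indeed, the kernels for odd and for even $J$ differ only by the exchange of $e$ and $e'$. For $g_1=2m-1$ there are $L+1-m$ odd pairs and $L-m$ even pairs, so exactly one copy survives in $U_2-V_2$. The surviving kernels have total norm at most $C\sqrt B$. By (A7),
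$$\|f_2\|\le\frac{C(L^2+\sqrt B)}N\le C\sqrt{\Delta/N}.$$

**Step 7: conclusion.** Steps 4 to 6 bound (A10) by $C\sqrt{\Delta/N}$, which proves the expansion.

For the limit law, note that $\sigma_h$ is of order $D/\sqrt N$ and that $\Delta\to0$. By (A13), $I_h/D$ differs from $N^{-1}\sum_e\varphi_e(z_e-\theta_e)$ by $o(N^{-1/2})$ in $L^2$. By (A12), $|\varphi|\le CL$. The Lyapunov ratio of this Poisson sum is therefore $O(L/\sqrt N)$, which tends to zero. □

### Proof of Proposition 1

With probability at least $1-2Te^{-b}\to1$, all $2T$ counts are positive, and the sales graph is then strongly connected. The product-period network is a tree, so ML fits every observed cell exactly. Hence
$$D^{ML}=\Big(\sum_tz_{\star t}\Big)\Big(1+\sum_t\frac{z_{tt}}{z_{\star t}}\Big),\qquad D=bT(T+1).$$
The first factor of $D^{ML}$ is $bT(1+O_P(N^{-1/2}))$.

For $z\ge1$ we have
$$\frac1z\ge r(z):=\frac1{z+1}+\frac1{(z+1)(z+2)}.$$
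The variables $Y_t=z_{tt}\,r(z_{\star t})$ are independent, with mean $1+1/b-O(e^{-b})$. For all $z\ge0$,
$$r(z)^2\le\frac1{(z+1)(z+2)}+\frac{11}{(z+1)(z+2)(z+3)}.$$
So $\mathbb EY_t^2\le(b^2+b)(b^{-2}+11b^{-3})$, which gives $\operatorname{Var}Y_t=O(1/b)$. Consequently,
$$\frac{D^{ML}}D\ge1+\frac{1-o(1)}b+O_P(N^{-1/2}).$$
Finally, $b=o(T)$ gives $N^{-1/2}=o(1/b)$. □
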